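# HOW MUCH CAN A PROGNOSTIC COVARIATE SAVE? SHARP LIMITS FOR FIXED-CONFIDENCE ALLOCATION IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recording a prognostic covariate can shorten an experiment that must identify the best capacity-constrained treatment allocation. Recent work proves that the saving can be strictly positive, and the usual variance heuristic predicts a gain of $1/(1-R^2)$, which is unbounded even for a binary covariate. We determine how large the gain can be when the experiments with and without the covariate are both run optimally. For a covariate with $k$ levels and small value gaps, the largest ratio of characteristic times is $(1+o(1))\pi^2k^2/(2\log k)$, whatever the deployment and sampling constraints. For equally likely levels it is $(1+o(1))\pi^2k^2/(6\log k)$, and we also find the sharp worst case at fixed gaps. The proofs rest on a new inequality between the divergence of two Gaussian mixtures and the difference of their means, which needs no separation or boundedness assumption. The same method shows that the least Fisher information of a $k$-component Gaussian location mixture is $(2+o(1))\log k/k^2$.

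## 1 INTRODUCTION

Before an experiment starts, its designer must decide which baseline variables to record. Many candidates are categorical, such as a device type or a risk decile. Their frequencies may be known from administrative data, while their effect on outcomes is not. A bound on the possible saving that uses only these frequencies would therefore be available at the design stage.

Two literatures address the size of the saving. Covariate adjustment reduces the variance of a sample mean (Tsiatis et al., 2008; Lin, 2013), which suggests multiplying the sample size by $1-R^2$, where $R^2$ is the explained fraction of outcome variance (Borm et al., 2007). Fixed-confidence identification instead compares optimal procedures through their characteristic times (Garivier & Kaufmann, 2016), and contextual information can reduce sample complexity there too (Kato & Ariu, 2026; Cho & Kallus, 2026). Our starting point is Anonymous (2026), who study capacity-constrained allocations with Gaussian noise and a known covariate law. They show that the full-covariate time $T_{\rm F}^*$ can be strictly smaller than the coarsened time $T_{\rm C}^*$, and they evaluate the ratio numerically on one instance. They give no upper bound on it.

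Discarding a $k$-level covariate turns each outcome law into a $k$-component Gaussian mixture. The closest result on such mixtures is due to Barletta & Dytso (2026), who prove a lower bound of order $\log k/k^2$ on their Fisher information. Ma et al. (2024) and Wang et al. (2025) bound how well they approximate smooth densities, and Davies et al. (2022) bound the distance between two-component mixtures. Fisher information concerns a common translation of all components. An unknown prognostic function lets each component move separately, and general guarantees for recovering the components deteriorate exponentially in $k$ (Wu & Yang, 2020). These results therefore leave the following question open:

> *By how large a factor can a covariate with $k$ levels reduce the sample complexity of identifying the optimal allocation?*

We make three **contributions**:

1. We find the largest small-gap gain, with its leading constant, for every covariate law without very rare levels, and also its maximum over all laws.
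2. For equally likely levels, we prove a bound that holds at all gaps and has two sharp constants.
3. We find the sharp constant in the Fisher information bound. It follows that not knowing the prognostic functions multiplies the largest gain by $\pi^2$.

## 2 PROBLEM SETUP

**Allocation problem.** We use the model of Anonymous (2026). A unit belongs to group $G=m$ with probability $p_m>0$, and a cell $c=(m,a)$ pairs a group with a treatment. Cell $c$ has unknown mean $\theta_c$ and known residual variance $\sigma_c^2>0$. The target is the unique maximizer $z^*$ of $z^\top\theta$ over a finite set $\mathcal Z$ of at least two allocations. For $z\ne z^*$, write $d_z=z^*-z$ and $\Delta_z=d_z^\top\theta>0$.

Treatment probabilities $q=(q_c)$ depend on the current unit only through its group. They are chosen predictably from a compact convex set $\mathcal Q$. Let $\mathcal C$ be the set of cells on which some two allocations differ, and put $\omega(q)=\min_{c\in\mathcal C}p_mq_c$. We assume $\omega(q)>0$ for some $q\in\mathcal Q$. We call $(p,\sigma,\theta,\mathcal Z,\mathcal Q)$ an *allocation problem*.

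**Categorical covariate.** Within each group, $U\in\{1,\dots,k\}$ has known law $w$, with all $w_j>0$. In cell $c$,
$$Y\mid U=j\ \sim\ N(\theta_c+r_c(j),\sigma_c^2),\qquad \textstyle\sum_jw_jr_c(j)=0.$$
The unknown $r_c$ lies in a ball of radius $B_c$ in the space of centered vectors. This is the RKHS model of Anonymous (2026) with one-hot features. Our upper bounds do not involve the radii and hold for any other kernel on the $k$ levels.

**Characteristic times.** The full-covariate experiment records $U$, and the coarsened experiment does not. Let $\varphi$ be the standard normal density. For $\mu,\mu'\in\mathbb R^k$, define
$$f_\mu(y)=\sum_jw_j\varphi(y-\mu_j),\qquad D(\mu,\mu')=D_{\rm KL}(f_\mu\|f_{\mu'}).$$
For $P=(\theta,r)$, put $\mu_c=(\theta_c+r_c)/\sigma_c\in\mathbb R^k$. Let $\overline{\rm Alt}(P)$ consist of the models $(\theta',r')$ with $d_z^\top\theta'\le0$ for some $z\ne z^*$. The two information rates are
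$$I_{\rm F}(q;P)=\min_{z\ne z^*}\frac{\Delta_z^2}{2\sum_cd_{z,c}^2\sigma_c^2/(p_mq_c)},\qquad I_{\rm C}(q;P)=\inf_{\overline{\rm Alt}(P)}\sum_cp_mq_cD(\mu_c,\mu_c'),$$
where terms with $d_{z,c}=0$ are omitted from the first formula. Set $T_{\rm F}^*=1/\sup_qI_{\rm F}$ and $T_{\rm C}^*=1/\sup_qI_{\rm C}$. Any maximizer $q^*$ of $I_{\rm F}$ has $\omega(q^*)>0$.

A procedure is *uniformly $\delta$-correct* if it returns the optimum with probability at least $1-\delta$ under every model with a unique optimum. Both characteristic times describe attainable sample sizes.

**Proposition 1 (Operational meaning).** *In either experiment, the infimum of $\mathbb E_P[\tau_\delta]/\log(1/\delta)$ over uniformly $\delta$-correct procedures tends to the corresponding characteristic time as $\delta\downarrow0$.*

The argument is standard and appears in Appendix A.1. Degenne & Serré (2026) give a general theory of attainability.

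**Gain.** The gain from the covariate is $\mathsf G(P)=T_{\rm C}^*(P)/T_{\rm F}^*(P)$. Long experiments arise from small gaps, so we write $P_\epsilon=(\epsilon\theta,r)$ and define
$$\mathsf G^*(w)=\sup_{B,\,r}\ \limsup_{\epsilon\downarrow0}\mathsf G(P_\epsilon).$$
The supremum places no restriction on $R^2$. Unless another limit is indicated, $o(1)$ refers to $k\to\infty$.

## 3 LARGEST GAIN FROM A CATEGORICAL COVARIATE

### 3.1 Small Gaps

The answer depends on the largest variance obtainable by numbering the levels from $1$ to $k$,
$$v(w)=\max_{\varrho\ {\rm permutation}}\operatorname{Var}\varrho(U).$$
We measure rarity of levels by $\Sigma(w)=\sum_jw_j^{-1}\ge k^2$. For $0<\eta\le1/4$, put
$$s_k=\frac{2\pi}{\sqrt{2\log k}},\qquad s_{k,\eta}=\frac{s_k}{(1-\eta)^2},\qquad V_\eta(w)=\Big(s_{k,\eta}\sqrt{v(w)}+\frac{2k^{1-\eta}}\eta\Big)^2.$$

**Theorem 1 (Largest small-gap gain).** *For each $\eta\in(0,1/4]$ there is $k_\eta$ such that, for all $k\ge k_\eta$, all $w$, and all allocation problems,*
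$$(1-o(1))\frac{4\pi^2v(w)}{\log\Sigma(w)}\ \le\ \mathsf G^*(w)\ \le\ V_\eta(w),\tag{1}$$
*where the $o(1)$ depends only on $k$. In particular, if $\Sigma(w)=k^{2+o(1)}$, then*
$$\mathsf G^*(w)=(1+o(1))\,\frac{2\pi^2v(w)}{\log k}.\tag{2}$$

**Corollary 1 (Equally likely levels and the best law).** *For uniform $w$, $\mathsf G^*(w)=(1+o(1))\pi^2k^2/(6\log k)$. Over all laws on $k$ levels,*
$$\sup_w\mathsf G^*(w)=(1+o(1))\frac{\pi^2k^2}{2\log k}.$$

Appendix D.1 gives the proofs. The gain in Eq. (2) is attained by equally spaced conditional means, with adjacent levels about $s_k$ residual standard deviations apart. Larger effects raise $R^2$ but cannot improve the leading term. Neither $\mathcal Z$ nor $\mathcal Q$ enters the answer.

### 3.2 Arbitrary Gaps

For equally likely levels, the small-gap limit can be removed.

**Theorem 2 (All gaps).** *Let $w$ be uniform. For every allocation problem, every $r$ and $B$, and every $q\in\mathcal Q$,*
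$$T_{\rm C}^*(P)\le(1+o(1))\max\left\{\frac{\pi^2k^2}{6\log k}\cdot\frac1{I_{\rm F}(q;P)},\ \frac{k^2}{2\omega(q)}\right\},\tag{3}$$
*where the $o(1)$ depends only on $k$. For each fixed allocation problem,*
$$\sup_{B,\,r}T_{\rm C}^*(P)=(1+o(1))\frac{k^2}{2\max_{q\in\mathcal Q}\omega(q)}.\tag{4}$$

The proof is in Appendix D.2. Corollary 1 and Eq. (4) show that neither constant in Eq. (3) can be lowered. Taking $q=q^*$ shows that the small-gap bound already applies when $\omega(q^*)T_{\rm F}^*\ge3\log k/\pi^2$.

The worst case in Eq. (4) has a different form. The levels form two distant clusters, and the alternative moves one level from one cluster to the other. The coarsened experiment must then resolve a cluster probability to within $1/k$. This is why neither the gaps nor the residual variances appear.

### 3.3 Known Prognostic Functions

Anonymous (2026, Corollary 1) show that knowing $r$ leaves $T_{\rm F}^*$ unchanged. The coarsened experiment behaves differently. When $r$ is known, its alternatives are translations, which are governed by the Fisher information $J(f)=\int (f')^2/f$.

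**Theorem 3 (Least Fisher information).** *Over all weights and locations of $k$ components,*
$$\inf_{w,\mu}J(f_\mu)=(2+o(1))\frac{\log k}{k^2}.$$
*If $r$ is known, the largest small-gap gain over all $w$ and $r$ is $(1+o(1))k^2/(2\log k)$.*

Appendix D.3 gives the proof. This gain is smaller than the maximum in Corollary 1 by the factor $\pi^2$.

The order of the lower bound on $J$ is due to Barletta & Dytso (2026), who obtain it through the order-two Rényi entropy $\log K$, where $K=1/\sum_jw_j^2$. A bound depending only on $K$ cannot give the constant $2$. Our extremal weights have $K\sim2k/3$, so their Fisher information is asymptotic to $(8/9)\log K/K^2$.

## 4 MEANS OF GAUSSIAN MIXTURES

The upper bounds in Theorems 1 and 2 follow from one inequality.

**Proposition 2 (Mean shift versus divergence).** *Let $\eta\in(0,1/4]$ and $k\ge k_\eta$. For every $w$ and $\mu\in\mathbb R^k$ there is $\kappa>0$ such that every $\mu'\in\mathbb R^k$ satisfies*
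$$D(\mu,\mu')\ge\min\left\{\frac{h^2}{2V_\eta(w)},\ \kappa\right\},\qquad h=\sum_jw_j(\mu_j'-\mu_j).$$
*For uniform $w$, one may take $\kappa=2(1-\eta)^2/k^2$ for all $\mu$.*

Splitting a level into copies changes neither $D$ nor $h$. The proposition therefore also implies that $\mathsf G^*(w)$ is finite when $k<k_\eta$.

Appendix B proves the proposition without recovering individual components. At most points of the line, the mixing mass on either side can be read stably from the outcome density. The exceptional points have total length at most about $ks_k$. Because the weights are known, a nearby alternative cannot move mass across a nonexceptional point. The mean shift can thus be measured after collapsing all nonexceptional intervals, which leaves a variance of at most about $s_k^2v(w)$.

Three ingredients come from earlier work. Interpolating a step function at the atoms is used by Wu & Yang (2020). The projection that locates the exceptional set is the one underlying MUSIC (Schmidt, 1986), and its dimension count is related to the rank argument of Ma et al. (2024). Removing Gaussian noise from an entire function goes back to Stefanski (1989).

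For the converse, Appendix C shows that a lattice with spacing near $s_k$ behaves like a continuum. Zhang (1994) found a spacing of the same order for amplitude-constrained channels. The squared-sine profile used for Theorem 3 is the classical minimizer of Fisher information on an interval (Bickel, 1981).

## 5 THE BINARY INSTANCE

Anonymous (2026) experiment with a balanced covariate $U\in\{-1,+1\}$, unit noise, and $r_c(U)=\nu U$. For $\nu>0$, the small-gap limit is explicit:
$$\lim_{\epsilon\downarrow0}\frac{T_{\rm F}^*(P_\epsilon)}{T_{\rm C}^*(P_\epsilon)}=1-\nu^2e^{-\nu^2/2}\,\mathbb E\operatorname{sech}(\nu Z),\qquad Z\sim N(0,1).\tag{5}$$
Appendix D.4 derives this formula. At $\nu=1$ it is approximately $0.550$, close to the value $0.5495$ that they report at gap $0.2$.

Since $\mathbb E\operatorname{sech}(\nu Z)\le\sqrt{\pi/2}/\nu$, the fraction of observations saved is at most $\sqrt{\pi/2}\,\nu e^{-\nu^2/2}$. At $\nu=3$ the covariate explains 90% of the outcome variance but saves at most 4.2% of the observations, because the outcome almost reveals it.

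## 6 CONCLUSION

At small gaps, the number and frequencies of a covariate's levels limit its value, however well it predicts outcomes. We determined this limit to first order and identified the prognostic functions that attain it. For equally likely levels we also obtained the sharp worst case at fixed gaps.

**Limitations and future work.** The constants are asymptotic in $k$, and our error terms decay slowly. For unequal weights, the gap below which the upper bound applies is not explicit. Eq. (2) excludes very rare levels, although Eq. (1) covers them. The comparison uses Gaussian noise and a known covariate law in both experiments, so it does not contradict the $1-R^2$ rule for sample means. Finding the corresponding limits for other noise laws remains open.

## A CHARACTERISTIC TIMES AND CELLWISE DIVERGENCES

Throughout the appendices, $Z,Z'$ are independent standard normals, $C$ is an absolute constant that may change between occurrences, and $|\mathcal B|$ is the Lebesgue measure of a set $\mathcal B$.

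### A.1 Proof of Proposition 1

*Proof.* The lower bounds are Proposition 2 and Theorem 1 of Anonymous (2026). For the upper bound, let $I$ be either information rate. Fix $\alpha>0$ and $q$ with $I(q;P)>0$, and run $q$ for $n=\lceil(1+\alpha)\log(2/\delta)/I(q;P)\rceil$ rounds. Let $\ell_n(Q)$ be the log likelihood ratio of $P$ to $Q$. Output $z^*(P)$ if $\inf_{Q\in\overline{\rm Alt}(P)}\ell_n(Q)\ge\log(2/\delta)$. By Markov's inequality, this has probability at most $\delta/2$ under each alternative.

Otherwise, restart with a fixed design that is positive on $\mathcal C$. Stop when confidence intervals for the cell means, simultaneous over cells and sample sizes with error probability $\delta/2$, determine the optimum. Outcomes are uniformly sub-Gaussian about their means, so this stage takes $O(\log(1/\delta))$ expected rounds under $P$.

It remains to show that the restart probability vanishes under $P$. The uniform law of large numbers applies to $\ell_n(Q)/n$ over models with $|\theta_c'|\le L$ in every sampled cell. If $|\theta_c'|>L$ in a sampled cell, its negative log density is at least a constant plus $(L-|Y|-b)_+^2/(2\sigma_c^2)$, where $b$ bounds all admissible $|r_c'(j)|$. The mean of this quantity diverges with $L$, and all log densities are bounded above. Hence $\liminf_n\inf_Q\ell_n(Q)/n\ge I(q;P)$ almost surely. Let $\alpha\downarrow0$ and optimize over $q$. □

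### A.2 Reduction to One Cell

**Lemma 1 (Cellwise bounds).** *Write $h_c=\theta_c'-\theta_c$.*

*(a) Suppose $D(\mu_c,\mu_c')\ge\min\{h_c^2/(2V\sigma_c^2),\kappa\}$ for every $c\in\mathcal C$ and every admissible $\mu_c'$, where $\kappa>0$. Then*
$$I_{\rm C}(q;P)\ge\min\{I_{\rm F}(q;P)/V,\ \kappa\,\omega(q)\},$$
*and $\mathsf G(P_\epsilon)\le V$ for all sufficiently small $\epsilon$.*

*(b) Suppose that, in each cell, every small shift $h_c$ is realized by an admissible $\mu_c'$ with $D(\mu_c,\mu_c')\le h_c^2/(2V\sigma_c^2)+o(h_c^2)$. Then $\liminf_{\epsilon\downarrow0}\mathsf G(P_\epsilon)\ge V$.*

*Proof.* Both hypotheses are translation invariant, so they hold at every $P_\epsilon$. Also, $I_{\rm F}(q;P_\epsilon)=\epsilon^2I_{\rm F}(q;P)$.

(a) Fix an alternative, so that $d_z^\top h\le-\Delta_z$ for some $z$. If a cell in $\mathcal C$ has divergence at least $\kappa$, the total is at least $\kappa\omega(q)$. Otherwise it is at least $V^{-1}\sum_{c\in\mathcal C}p_mq_ch_c^2/(2\sigma_c^2)$, which is at least $I_{\rm F}(q;P)/V$ by Cauchy–Schwarz. For the last claim, apply this bound to $P_\epsilon$ with $q=q^*$.

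(b) If $\omega(q)=0$, both rates vanish. Otherwise, take $z$ attaining the minimum in $I_{\rm F}$. Choose $h_c$ proportional to $-d_{z,c}\sigma_c^2/(p_mq_c)$ on $\mathcal C$ and zero elsewhere, with $d_z^\top h=-\epsilon\Delta_z$. Then $\sum_cp_mq_ch_c^2/(2\sigma_c^2)=I_{\rm F}(q;P_\epsilon)$. The products $d_{z,c}h_c$ share a sign, so every nonzero $h_c$ satisfies $|h_c|\le\epsilon\Delta_z/|d_{z,c}|$. Thus $I_{\rm C}(q;P_\epsilon)\le(1+o(1))I_{\rm F}(q;P_\epsilon)/V$ as $\epsilon\downarrow0$, uniformly in $q$. □

## B PROOF OF THE MIXTURE INEQUALITY

### B.1 Reading Tail Masses from Noisy Data

For a finitely supported signed measure $\xi$, define
$$\Psi(t)=\xi((t,\infty)),\qquad\widetilde\Psi(t)=\int_t^\infty(\xi*\varphi)(y)\,dy.$$

**Lemma 2 (Exceptional set).** *Fix $\eta\in(0,1/4]$, and let $k$ be large enough in terms of $\eta$. For every $S\subset\mathbb R$ with $\#S\le2k$, there is a Borel set $\mathcal B\supset S+[-1/k,1/k]$ such that every interval $I$ satisfies*
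$$|\mathcal B\cap I|\le\tfrac12s_{k,\eta}\,\#(S\cap I)+3k^{2/3},\tag{6}$$
*and every signed measure $\xi$ on $S$ satisfies*
$$\int_{\mathbb R\setminus\mathcal B}|\Psi-\widetilde\Psi|\le k^{1-\eta}\|\xi*\varphi\|_1.\tag{7}$$

*Proof.* Put $\Omega=(1-\eta)\sqrt{2\log k}$, $R=k^{2/3}$, and $\gamma=1/\log k$. Write complex numbers as $\zeta=x+iy$.

**Step 1: the set $\mathcal B$.** Let $PW$ be the space of real $L^2$ functions with Fourier transform supported in $[-\Omega,\Omega]$, with inner product $(\Omega/\pi)\int fg$. Its reproducing kernels
$$K_t(x)=\frac{\sin\Omega(x-t)}{\Omega(x-t)}$$
have norm one. Its elements extend to entire functions with $|f(\zeta)|\le\|f\|e^{\Omega|y|}$.

For finite $T$, let $\Pi_T$ be the orthogonal projection onto the span of $\{K_a:a\in T\}$, and set $u_T(t)=\|\Pi_TK_t\|^2$. This quantity increases with $T$. It equals $\sum_ie_i(t)^2$ for an orthonormal basis $(e_i)$ of the span, so $\int u_T\le\pi\,\#T/\Omega$. With $S(t)=S\cap[t-R,t+R]$, define
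$$\mathcal B=\{t:u_{S(t)}(t)>1-\eta\}\cup\big(S+[-1/k,1/k]\big).$$
If $[t-R,t+R]\subset I$, then $u_{S(t)}(t)\le u_{S\cap I}(t)$. Markov's inequality gives
$$|\mathcal B\cap I|\le\frac{\pi\,\#(S\cap I)}{(1-\eta)\Omega}+2R+4,$$
which proves Eq. (6).

**Step 2: an entire function vanishing on $S$.** Fix $t\notin\mathcal B$ and translate so that $t=0$. The function $E=K_0-\Pi_{S(0)}K_0$ vanishes on $S(0)$ and satisfies $\eta\le E(0)=\|E\|^2\le1$. If $f\in PW$ vanishes on $S(0)$ and $f(0)=E(0)$, then $\langle f,E\rangle=\|E\|^2$, and hence $\|f\|\ge\|E\|$.

This minimality forces all zeros of $E$ to be real. Indeed, if $\zeta_0$ were a nonreal zero, then so would be $\bar\zeta_0$. By the Paley–Wiener theorem,
$$f(\zeta)=E(\zeta)\left(1-\frac{\alpha\zeta^2}{(\zeta-\zeta_0)(\zeta-\bar\zeta_0)}\right)$$
would lie in $PW$. It would satisfy the same constraints and have smaller norm for small $\alpha>0$.

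Hadamard's theorem now gives $E(\zeta)=E(0)e^{b\zeta}\prod_n(1-\zeta/x_n)e^{\zeta/x_n}$, with $b$ and all $x_n$ real. In particular, $|E(iy)|\ge\eta$. Define
$$H(\zeta)=E(\zeta)\,e^{-\gamma\zeta^2}\prod_{a\in S,\ |a|>R}(1-\zeta^2/a^2).$$
This function vanishes on all of $S$. The last product has modulus at most $\exp(2k^{-1/3}|\zeta|^2)\le\exp(\gamma|\zeta|^2/2)$, and it is at least one on the imaginary axis. Therefore
$$|H(\zeta)|\le\exp\big(\Omega|y|+\tfrac32\gamma y^2-\tfrac12\gamma x^2\big),\qquad|H(iy)|\ge\eta e^{\gamma y^2}.\tag{8}$$

**Step 3: interpolating a step.** For $x\ne0$, let
$$\chi(\zeta)=\mathbf 1\{x>0\}+\frac{H(\zeta)}{2\pi}\int_{\mathbb R}\frac{du}{H(iu)(iu-\zeta)}.$$
By the Plemelj formula, the boundary value of the second term from the left exceeds its boundary value from the right by one. Thus $\chi$ extends continuously across the imaginary axis and is entire. Since $0\notin S$, we have $\chi(a)=\mathbf 1\{a>0\}$ for all $a\in S$.

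Eq. (8) gives $|\chi(\zeta)-\mathbf 1\{x>0\}|\le|H(\zeta)|/(\eta\sqrt\gamma\,|x|)$. When $|x|\le1$, we instead bound the subharmonic function $|\chi|^{1/2}$ by its average over the unit disc centered at $\zeta$, and use the local integrability of $|x|^{-1/2}$. Together, these estimates give, for all $\zeta$,
$$|\chi(\zeta)-\mathbf 1\{x>0\}|\le\frac{Ce^\Omega}{\eta\sqrt\gamma}\exp\big(\Omega|y|+3\gamma y^2-\tfrac12\gamma x^2\big).\tag{9}$$

**Step 4: removing the noise.** Put $g(x)=\mathbb E\chi(x+iZ)$. For large $k$,
$$\mathbb Ee^{\Omega|Z|+3\gamma Z^2}\le\frac2{\sqrt{1-6\gamma}}\exp\frac{\Omega^2}{2(1-6\gamma)}=k^{(1-\eta)^2+o(1)}.$$
Hence Eq. (9) yields $|g(x)-\mathbf 1\{x>0\}|\le k^{(1-\eta)^2+o(1)}e^{-\gamma x^2/2}$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives $\mathbb Eg(a+Z')=\chi(a)$. It follows that $\Psi(0)=\int g\cdot(\xi*\varphi)$.

Undoing the translation, we obtain for every $t\notin\mathcal B$
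$$|\Psi(t)-\widetilde\Psi(t)|\le k^{(1-\eta)^2+o(1)}\int e^{-\gamma(x-t)^2/2}\,|\xi*\varphi|(x)\,dx,$$
uniformly in $S$ and $t$. Integrating over $t$ contributes the factor $\sqrt{2\pi/\gamma}=k^{o(1)}$. Since $(1-\eta)^2<1-\eta$, Eq. (7) follows. □

### B.2 Proof of Proposition 2

*Proof.* Let $\lambda=\sum_jw_j\delta_{\mu_j}$, $\lambda'=\sum_jw_j\delta_{\mu_j'}$, $\xi=\lambda'-\lambda$, and $D=D(\mu,\mu')$. Apply Lemma 2 with $S$ the union of the two supports. Pinsker's inequality gives $\|\xi*\varphi\|_1\le\sqrt{2D}$. For a bounded open interval $I$, let $I^-$ be the possibly empty interval obtained by removing length $2\log k$ from each end.

**Step 1: consequences of small divergence.** We choose $\kappa\le2/k^2$ so that $D\le\kappa$ implies
$$|\widetilde\Psi|\le\eta^{-1}|\Psi-\widetilde\Psi|\quad\text{outside }\mathcal B,\tag{10}$$
$$\#(\operatorname{supp}\lambda\cap I^-)\le\#\{j:\mu_j'\in I\}+2\quad\text{for every }I.\tag{11}$$

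For general $w$, surround the distinct atoms of $\lambda$ by disjoint intervals of radius at most $1/k$. Along any sequence with $D\to0$, convergence of characteristic functions shows that $\lambda'\to\lambda$ weakly. The $\lambda'$-mass of each interval then converges to its $\lambda$-mass. These masses belong to the finite set of subset sums of $w$, so they are eventually equal. Thus, for small enough $\kappa$, the two measures give equal mass to every one of these intervals. Then $\Psi=0$ outside $\mathcal B$, which gives Eq. (10). Each interval also contains some $\mu_j'$, which gives Eq. (11).

For uniform $w$, take $\kappa=2(1-\eta)^2/k^2$. The total variation distance between the mixtures, and hence $|\widetilde\Psi|$, is at most $(1-\eta)/k$. Since $\Psi$ takes values in $k^{-1}\mathbb Z$, either $\Psi(t)=0$ or $|\Psi(t)-\widetilde\Psi(t)|\ge\eta/k$. This proves Eq. (10). Comparing the mixtures on $I$ shortened by $\log k$ at each end gives
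$$\lambda(I^-)\le\lambda'(I)+1/k+2\mathbb P(|Z|\ge\log k)\le\lambda'(I)+2/k,$$
which proves Eq. (11).

**Step 2: collapsing the line.** Assume $D\le\kappa$ and put $\beta(y)=|\mathcal B\cap(-\infty,y)|$. This function is nondecreasing and 1-Lipschitz. By Eq. (6), it takes values in $[0,k]$ for large $k$. Fubini's theorem gives $h=\int\widetilde\Psi$ and $\int_{\mathcal B}\widetilde\Psi=\int\beta\,(f_{\mu'}-f_\mu)$. By Eqs. (7) and (10),
$$|h|\le\left|\int\beta\,(f_{\mu'}-f_\mu)\right|+\eta^{-1}k^{1-\eta}\sqrt{2D}.\tag{12}$$

**Step 3: the remaining variance.** Let $\varrho(j)$ be the rank of $\mu_j'$, with ties broken arbitrarily. Suppose $\varrho(j)-\varrho(i)=n\ge1$, and put $I=(\mu_i',\mu_j')$. This interval contains at most $n-1$ coordinates of $\mu'$, so Eq. (11) gives $\#(S\cap I^-)\le2n$. By Eq. (6),
$$0\le\beta(\mu_j')-\beta(\mu_i')\le s_{k,\eta}\,n+3k^{2/3}+4\log k.$$
Let $\varsigma$ be the standard deviation of $\beta$ under $f_{\mu'}$. Since $\beta$ is 1-Lipschitz, $\varsigma\le\operatorname{sd}(\beta(\mu_U'))+1$. Use the identity $\operatorname{sd}(X)=\|X-X'\|_2/\sqrt2$ for an independent copy $X'$, together with Minkowski's inequality. For large $k$, this gives
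$$\varsigma\le s_{k,\eta}\sqrt{v(w)}+3k^{2/3}.$$

The variational formula for relative entropy and Bernstein's moment generating function bound give, for $0<u<3/k$,
$$u\left|\int\beta\,(f_{\mu'}-f_\mu)\right|\le D+\frac{u^2\varsigma^2}{2(1-ku/3)}.$$
Optimizing over $u$ bounds the absolute value by $\varsigma\sqrt{2D}+kD/3$. Since $D\le2/k^2$, this is at most $(\varsigma+1/3)\sqrt{2D}$. Substitute into Eq. (12) and use $3k^{2/3}+1/3\le k^{1-\eta}/\eta$. The result is $h^2\le2V_\eta(w)D$. □

## C EQUALLY SPACED LEVELS

Write $\|g\|_\mu^2=\int g^2/f_\mu$. For any fixed $b\in\mathbb R^k$ and $\mu_j'=\mu_j+tb_j/w_j$,
$$D(\mu,\mu')=\frac{t^2}2\Big\|\sum_jb_j\varphi'(\cdot-\mu_j)\Big\|_\mu^2+O(|t|^3)\qquad(t\to0).\tag{13}$$
This Taylor expansion is valid because, for $|t|\le1$, the first three $t$-derivatives of $\log f_{\mu'}(y)$ are bounded by a polynomial in $|y|$.

**Lemma 3 (Information on a lattice).** *Let $\mu_{j+1}-\mu_j=s\in(0,1]$ for all $j$, and let $b_1=b_{k+1}=0$. Then*
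$$\Big\|\sum_{j=1}^kb_j\varphi'(\cdot-\mu_j)\Big\|_\mu\le\frac{1+Cs}s\Big(\sum_{j=1}^k\frac{(b_j-b_{j+1})^2}{w_j}\Big)^{1/2}+\frac{Ce^{-2\pi^2/s^2}}{s^{3/2}}\Big(\sum_{j=1}^k\frac{b_j^2}{w_j}\Big)^{1/2}.$$

*Proof.* Put $\alpha_i=(b_i-b_{i+1})/s$ and $T(y)=s\sum_{n\ge0}\varphi'(y+ns)$. Since $\sum_i\alpha_i=0$, summation by parts gives
$$\sum_jb_j\varphi'(y-\mu_j)=\sum_i\alpha_iT(y-\mu_i).$$
The function $\Theta(y)=s\sum_{n\in\mathbb Z}\varphi'(y+ns)$ is $s$-periodic, and Poisson summation gives $\|\Theta\|_\infty\le Cs^{-1}e^{-2\pi^2/s^2}$.

For $y\ge0$, $T(y)$ is a Riemann sum for $\int_y^\infty\varphi'=-\varphi(y)$. For $y<0$, $\Theta(y)-T(y)$ is a Riemann sum for $\int_{-\infty}^y\varphi'=\varphi(y)$. In both cases the error is at most $s\int_{|y|}^\infty|\varphi''|\le Cs(1+|y|)\varphi(y)$. Thus
$$T(y)=\rho(y)\varphi(y)+\Theta(y)\mathbf 1\{y<0\},\qquad|\rho(y)|\le1+Cs(1+|y|).$$

For the first term, Cauchy–Schwarz gives
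$$\Big(\sum_i\alpha_i(\rho\varphi)(y-\mu_i)\Big)^2\le f_\mu(y)\sum_i\frac{\alpha_i^2}{w_i}(\rho^2\varphi)(y-\mu_i).$$
Its contribution to the norm is therefore at most $(1+Cs)(\sum_i\alpha_i^2/w_i)^{1/2}$.

The second term contributes $\Theta(y-\mu_1)b_j/s$ on $[\mu_{j-1},\mu_j)$ for $2\le j\le k$, and zero elsewhere. On that interval, $f_\mu\ge w_j\varphi(1)$. Its squared norm is thus at most $C\|\Theta\|_\infty^2s^{-1}\sum_jb_j^2/w_j$. The triangle inequality completes the proof. □

## D PROOFS OF THE MAIN RESULTS

### D.1 Proof of Theorem 1 and Corollary 1

*Proof.* The upper bound in Eq. (1) follows from Proposition 2 and Lemma 1(a), using the smallest $\kappa$ over the cells.

For the lower bound, number the levels so that $\operatorname{Var}U=v(w)$. Put $\Lambda=\log\Sigma(w)\ge2\log k$, and define $s$ by $4\pi^2/s^2=\Lambda+\log\Lambda$. Then $s\le1$ for large $k$. Set
$$\mu_j=s(j-\mathbb EU),\qquad W=s^2v(w),\qquad b_j=s\sum_{i\ge j}w_i\mu_i.$$
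We have $b_1=b_{k+1}=0$ and
$$\sum_jb_j=W,\qquad\sum_j\frac{(b_j-b_{j+1})^2}{w_j}=s^2W,\qquad|b_j|\le s\sqrt W.$$
Lemma 3 bounds the norm in Eq. (13) by
$$\sqrt W\Big(1+Cs+Cs^{-1/2}e^{-2\pi^2/s^2}\sqrt{\Sigma(w)}\Big)\le\sqrt W\,(1+C\Lambda^{-1/4}).$$

Take $r_c(j)=\sigma_c\mu_j$ in every cell, with radii that place $r_c$ in the interior of its ball. For small $h$, the perturbation with $t=h/W$ is admissible and shifts the standardized mean by $h$. Its divergence is at most $(1+C\Lambda^{-1/4})^2h^2/(2W)+o(h^2)$. Lemma 1(b) gives $\mathsf G^*(w)\ge W/(1+C\Lambda^{-1/4})^2$, which is the lower bound in Eq. (1).

By Cauchy–Schwarz,
$$\Sigma(w)\,v(w)\ge\Big(\sum_j|j-\mathbb EU|\Big)^2\ge(k^2-1)^2/16.$$
If $\Sigma(w)=k^{2+o(1)}$, then $v(w)\ge k^{2-o(1)}$, so $V_\eta(w)=(1+o(1))s_{k,\eta}^2v(w)$ for each fixed $\eta$. Letting $\eta\downarrow0$ after $k\to\infty$ proves Eq. (2).

For uniform $w$, we have $\Sigma(w)=k^2$ and $v(w)=(k^2-1)/12$. For every $w$, $v(w)\le k^2/4$, so Eq. (1) gives the upper bound on $\sup_w\mathsf G^*(w)$. To match it, take $w_j=1/(k\log k)$ for $1<j<k$, and divide the remaining mass equally between levels $1$ and $k$. Then $\Sigma(w)=k^{2+o(1)}$ and $v(w)\sim k^2/4$. □

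### D.2 Proof of Theorem 2

*Proof.* Apply Lemma 1(a) with $V=V_\eta(w)$ and $\kappa=2(1-\eta)^2/k^2$. For fixed $\eta$, we have $V_\eta(w)\sim(1-\eta)^{-4}\pi^2k^2/(6\log k)$. Letting $\eta$ decrease sufficiently slowly with $k$ proves Eq. (3).

Now fix the allocation problem and choose $q$ maximizing $\omega$. Then $I_{\rm F}(q;P)$ is positive and independent of $k$ and $r$. The second term of Eq. (3) dominates, which gives the upper bound in Eq. (4).

For the lower bound, let $\bar h$ be the largest value of $\Delta_z/|d_{z,c}|$ over pairs with $d_{z,c}\ne0$. In each cell, give $n=\lfloor k/2\rfloor$ levels one conditional mean, and give the other levels a conditional mean larger by $k\bar h$. Center these values so that the cell mean is $\theta_c$.

Moving one level between the two values shifts $\theta_c$ by $\pm\bar h$. This move is admissible for large enough radii, and for every $c\in\mathcal C$ one of its two directions gives a model in $\overline{\rm Alt}(P)$. By data processing, its cell divergence is at most
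$$D_{\rm KL}\big({\rm Ber}(n/k)\,\big\|\,{\rm Ber}((n\pm1)/k)\big)=(2+o(1))/k^2.$$
Choosing the least sampled cell in $\mathcal C$ gives $I_{\rm C}(q;P)\le(2+o(1))\omega(q)/k^2$ for every $q$. □

### D.3 Proof of Theorem 3

*Proof.* **Lower bound.** Fix $\eta\in(0,1/4]$ and write $f=f_\mu$. We may assume $J(f)\le2\log k/k^2$. Apply Lemma 2 to $\xi=\sum_jw_j(\delta_{\mu_j+1/k}-\delta_{\mu_j})$, with $S=\{\mu_j,\mu_j+1/k:j\le k\}$. Then $\Psi=0$ outside $\mathcal B$, and
$$\bar f(t):=k\widetilde\Psi(t)=k\int_{t-1/k}^tf$$
is a probability density. Convexity of Fisher information gives $J(\bar f)\le J(f)$. Since $k\|\xi*\varphi\|_1\le\|f'\|_1\le\sqrt{J(f)}$, Eqs. (6) and (7) give
$$|\mathcal B|\le\ell:=ks_{k,\eta}+3k^{2/3},\qquad\int_{\mathbb R\setminus\mathcal B}\bar f\le\alpha:=k^{-\eta}\sqrt{2\log k}.$$

Let $\psi=(\bar f^{1/2}-\alpha^{1/4}\ell^{-1/2})_+$. By Markov's inequality outside $\mathcal B$, the open set $\{\psi>0\}$ has measure at most $\ell(1+\sqrt\alpha)$. The triangle inequality in $L^2(\mathcal B)$ gives $\|\psi\|_2\ge\sqrt{1-\alpha}-\alpha^{1/4}$. Applying Wirtinger's inequality on each component of $\{\psi>0\}$ yields
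$$J(f)\ge4\int(\psi')^2\ge\frac{4\pi^2\|\psi\|_2^2}{\ell^2(1+\sqrt\alpha)^2}\ge(2-o(1))(1-\eta)^4\frac{\log k}{k^2}.$$
Now let $\eta\downarrow0$.

**Upper bound.** Put $a_j=\sin(\pi j/(k+1))$ and $w_j=2a_j^2/(k+1)$. Take $\mu_j=js$, where $4\pi^2/s^2=2\log(k\log k)$. Let $b_1=b_{k+1}=0$ and $b_j=w_j$ for $2\le j\le k$. For these $j$,
$$\frac{(b_j-b_{j+1})^2}{w_j}=\frac2{k+1}(a_j-a_{j+1})^2\Big(1+\frac{a_{j+1}}{a_j}\Big)^2,$$
while the term $j=1$ is $O(k^{-3})$. The ratio $a_{j+1}/a_j$ is at most two, and it tends to one when $j/k$ stays away from $0$ and $1$. The sum of these terms is therefore $(4\pi^2+o(1))/k^2$.

Also, $\sum_jb_j^2/w_j\le1$ and $\|w_1\varphi'(\cdot-\mu_1)\|_\mu\le\sqrt{w_1}=O(k^{-3/2})$. Lemma 3 gives
$$\sqrt{J(f_\mu)}\le(1+o(1))\frac{2\pi}{sk}+\frac{Cs^{-3/2}}{k\log k}+O(k^{-3/2})=(1+o(1))\frac{\sqrt{2\log k}}k.$$

**Gain.** When $r$ is known, the admissible alternatives are translations. A standardized translation by $h$ has divergence $J(f_\mu)h^2/2+o(h^2)$, and this divergence is bounded away from zero outside each neighborhood of $h=0$. Lemma 1(a) therefore applies with any $V>\max_c1/J(f_{\mu_c})$. Lemma 1(b) applies with $V=1/J(f_\mu)$ when every cell uses a translate of the same $\mu$. Hence the largest gain is $1/\inf_{w,\mu}J(f_\mu)$. □

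### D.4 Derivation of Eq. (5)

Center the true density, so that $f(y)=\varphi(y)e^{-\nu^2/2}\cosh(\nu y)$. An alternative has mean $h$ and coefficient $\nu'$, and its divergence tends to zero only if $(h,|\nu'|)\to(0,\nu)$. At this point the score for $h$ is odd, while the score for $|\nu'|$ is even and nonzero. The Fisher matrix is thus diagonal and nonsingular. Lemma 1(a) applies with every $V>1/J(f)$, and Lemma 1(b) applies with $V=1/J(f)$, so $\mathsf G(P_\epsilon)\to1/J(f)$. Finally,
$$J(f)=-\int(\log f)''f=1-\nu^2\int\operatorname{sech}^2(\nu y)f(y)\,dy=1-\nu^2e^{-\nu^2/2}\,\mathbb E\operatorname{sech}(\nu Z).\qquad\square$$
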